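# A Short Proof that EUGen Layers Are Unbiased

Claude

*Autonomous unpublished manuscript*

## Abstract

EUGens, introduced by Kim et al., replace a feedforward layer by a dot product between random features of the weights and random features of the input. Their main theorem says that this replacement is unbiased for every polynomial activation. We give a self-contained, one-paragraph proof that covers coefficients of any sign, all centered sampling laws of finite positive variance, dependent rows and shared projections. The printed theorem has two normalization errors, which we correct. Our proof is shorter than the original. Its probabilistic core, however, is the known calculation of Wacker, Kanagawa and Filippone for monomials, and **we do not obtain an argument strictly simpler than that calculation**. We show that both of its steps can be recovered from special cases of the theorem, which suggests that little is left to remove. We also show how to use identical projection matrices at every degree for an arbitrary polynomial, which the original scaling does not allow.

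## 1 Introduction

A fully-connected feedforward layer (FFL) maps an input $\mathbf x$ to $f(\mathbf W\mathbf x)$, at a cost proportional to the product of its input and output dimensions. Random features can lower this cost. If $f(\mathbf w^\top\mathbf x)$ is estimated by a short dot product in which one vector depends only on $\mathbf w$, then that vector can be computed in advance.

Kim et al. [1] build such features from Hadamard products of random projections and call the resulting layers EUGens. Their main result [1, Theorem 3.1] is that EUGens are unbiased whenever $f$ is a polynomial. Its proof standardizes the matrices, writes the layer in coordinates, and proceeds through six displayed formulas and an auxiliary lemma. The standardization is not carried out explicitly, and its outcome disagrees with the scaling in the statement.

In this note we leave the matrices unnormalized and record one number per row, the mean square of an entry. The mean of the layer can then be read off from its definition. The contributions are:

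- A short proof of the corrected theorem, with all its variants, through a formula for the mean under arbitrary row scalings (Theorem 3.1).
- A derivation of both probabilistic steps of that proof from special cases of the theorem (Proposition 3.2).
- An unbiased layer whose matrices do not depend on the degree, for every polynomial and every width $m\ge2$ (Theorem 3.3).

The gain in simplicity is over the proof in [1]. For a single monomial our argument coincides with that of [3], the shortest we know. Appendix A contains all proofs, and Appendix B explains the corrections.

## 2 Related Work

Products of independent projections were used as features for dot-product kernels by Kar and Karnick [2]. Their Lemmas 6 and 7 prove unbiasedness for nonnegative coefficients, and they remark that negative coefficients lead to pseudo-Euclidean features. The closest work to ours is that of Wacker, Kanagawa and Filippone [3, Section 3.1]. They treat a monomial in one line, by writing each factor as $\mathbf w^\top\mathbf g\mathbf g^\top\mathbf x$ and assuming $\mathbb E[\mathbf g\mathbf g^\top]=\mathbf I$; see also [4, Section 2.1]. We take this step from them. Another standard route expands in tensor coordinates and cancels the cross terms, as in analyses of product-domain sketches and TensorSketch [5, 6]. It needs more notation.

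Imaginary features have been used to represent the negative part of an indefinite kernel by Liu et al. [7]. Sehanobish et al. [8, Section 2.2] recall the Gaussian case of EUGens with shared projections and justify it by isotropy. They write the constant term separately and keep the coefficients outside the matrices, so their formula has neither of the errors corrected here. The ratios of successive coefficients in Theorem 3.3 come from the familiar nested form of a power series, which also appears in stochastic summation [9].

No result of these papers is assumed below.

## 3 Unbiasedness of EUGens

Fix positive integers $d,m,k$ and a real polynomial $f(t)=\sum_{i=0}^k a_it^i$. In the setting of [1, Theorem 3.1], the outer maps $\Psi,\Phi$ of the layer are identities and the last column of every projection matrix is zero. We delete those columns, which leaves random matrices $\mathbf G^i_j\in\mathbb C^{m\times d}$ for $1\le j\le i\le k$. Let $\mathbf g_{ijr}$ be row $r$ of $\mathbf G^i_j$, written as a column. For $\mathbf w,\mathbf x\in\mathbb R^d$, the layer is

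$$
\mathrm{EUGen}(\mathbf w,\mathbf x)
=a_0+\sum_{i=1}^k\Big(\bigodot_{j=1}^i\mathbf G^i_j\mathbf w\Big)^{\!\top}\Big(\bigodot_{j=1}^i\mathbf G^i_j\mathbf x\Big)
=a_0+\sum_{i=1}^k\sum_{r=1}^m\prod_{j=1}^i\mathbf w^\top\mathbf g_{ijr}\mathbf g_{ijr}^\top\mathbf x .
\tag{1}
$$

Here $\odot$ is the entrywise product, and transposition involves no conjugation. The term $a_0$ comes from the constant feature $\sqrt{a_0}\in\mathbb C$. For $\mathbf W\in\mathbb R^{l\times d}$, the vector $\mathrm{EUGen}(\mathbf W,\mathbf x)$ is obtained by applying (1) to each row of $\mathbf W$.

> **Theorem 3.1 (EUGens are unbiased for polynomial activations).** Assume that:
>
> **(a)** for each $i$, the matrices $\mathbf G^i_1,\dots,\mathbf G^i_i$ are independent;
>
> **(b)** the entries of each row $\mathbf g_{ijr}$ are independent, centered and square-integrable, and their squares have a common mean $v_{ijr}\in\mathbb C$.
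>
> Then, for all $\mathbf w,\mathbf x\in\mathbb R^d$,
> $$
> \mathbb E[\mathrm{EUGen}(\mathbf w,\mathbf x)]=a_0+\sum_{i=1}^k\Big(\sum_{r=1}^m\prod_{j=1}^i v_{ijr}\Big)(\mathbf w^\top\mathbf x)^i .
> \tag{2}
> $$
> In particular, let $\mathcal D^i_j$ be centered laws on $\mathbb R$ with standard deviations $\sigma_{i,j}\in(0,\infty)$, and let each entry of $\mathbf G^i_j$ have law
> $$
> \frac{|a_i|^{1/(2i)}}{\sigma_{i,j}\,m^{1/(2i)}\,\xi_i}\;\mathcal D^i_j ,
> \tag{3}
> $$
> where $\xi_i^{2i}=\operatorname{sgn}(a_i)$ if $a_i\ne0$, and $\xi_i=1$ otherwise. Then, for all $\mathbf W$ and $\mathbf x$,
> $$
> \mathbb E[\mathrm{EUGen}(\mathbf W,\mathbf x)]=f(\mathbf W\mathbf x).
> \tag{4}
> $$

The hypotheses impose no independence between different degrees, or between different rows of one matrix. Both extensions stated in [1], shared matrices and dependent rows, are therefore included.

The proof uses linearity of expectation and two further facts: independent centered coordinates have a diagonal second-moment matrix, and means multiply over independent factors. Conclusion (4) already contains both.

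> **Proposition 3.2 (Both steps are contained in the theorem).**
>
> **(i)** For $m=k=1$ and $f(t)=t$, statement (4) is equivalent to $\mathbb E[\mathbf g\mathbf g^\top]=\mathbf I_d$ for every real vector $\mathbf g$ with i.i.d. entries of mean zero and variance one.
>
> **(ii)** For $m=d=1$ and $f(t)=t^k$, statement (4) implies $\mathbb E[Y_1\cdots Y_k]=\mathbb E[Y_1]\cdots\mathbb E[Y_k]$ for all independent integrable $Y_1,\dots,Y_k$.

**Remark I:** The printed theorem in [1] has $|a_i|^{1/(2i)}$ in the denominator of (3), and its degree-zero feature does not involve $a_0$. Either makes (4) false in general (Appendix B). The corrected layer is exactly the one from which the proof in [1] starts, so nothing proved there is lost.

**Remark II:** Comparing coefficients in (2) shows that, under (a) and (b), the layer is unbiased for all inputs if and only if

$$
\sum_{r=1}^m\prod_{j=1}^i v_{ijr}=a_i\qquad(i=1,\dots,k).
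\tag{5}
$$

**Remark III:** Each row of a Gaussian orthogonal matrix is marginally a standard Gaussian vector. Independent matrices of this kind, scaled as in (3), thus satisfy the theorem. This covers the quasi-Monte Carlo variant in [1, Section 3.1].

### 3.1 EUGens with Shared Projections

One way to share projections is to reuse the random draws at every degree while letting the scalar in (3) vary with $i$. Theorem 3.1 covers this for every $f$.

The literal equality $\mathbf G^i_j=\mathbf G_j$ is also covered, but it is rarely compatible with (3). Under (3), $v_{ijr}$ depends only on $i$. Literal sharing then forces every $v_{ijr}$ to equal $a_1/m$, so that $a_i=m(a_1/m)^i$ for all $i\ge1$. A different solution of (5) removes this restriction.

> **Theorem 3.3 (Literal sharing for arbitrary polynomials).** Let $\mathbf H_1,\dots,\mathbf H_k\in\mathbb R^{m\times d}$ be independent, and let each of their rows have independent entries of mean zero and variance one. Consider layers with $\mathbf G^i_j=\boldsymbol\Lambda_j\mathbf H_j$, where the $\boldsymbol\Lambda_j$ are deterministic complex diagonal matrices.
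>
> **(i)** If $m\ge2$, then for every $f$ some choice of the $\boldsymbol\Lambda_j$ gives (4).
>
> **(ii)** For any $m\ge1$, multiples of the identity suffice if and only if $a_i=0$ implies $a_{i+1}=0$ for all $1\le i<k$.

Applied to $f(t)=t^2$, part (ii) shows that the condition $m\ge2$ in part (i) is needed.

## 4 Conclusion

The mean of a EUGen layer is obtained by replacing each outer product $\mathbf g\mathbf g^\top$ in its definition by a multiple of the identity. Doing this before any normalization proves all variants of the unbiasedness theorem at once. It also reduces the choice of scalings to equation (5), which exposes the error in the printed scaling and yields literal sharing for every polynomial.

# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

*Proof.* By (b), $\mathbb E[\mathbf g_{ijr}\mathbf g_{ijr}^\top]=v_{ijr}\mathbf I_d$, since each off-diagonal entry of the outer product is a product of two independent centered variables. So the factor $\mathbf w^\top\mathbf g_{ijr}\mathbf g_{ijr}^\top\mathbf x$ in (1) is integrable with mean $v_{ijr}\,\mathbf w^\top\mathbf x$. By (a), the factors of each product are independent, so the product is integrable and their means multiply. This is (2). Under (3), $v_{ijr}=(|a_i|/m)^{1/i}\xi_i^{-2}$, hence $\prod_{j=1}^i v_{ijr}=a_i/m$, and (2) equals $f(\mathbf w^\top\mathbf x)$ for every row $\mathbf w$ of $\mathbf W$. ∎

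### A.2 Proof of Proposition 3.2

*Proof.* (i) The layer is $\mathbf w^\top\mathbf g\mathbf g^\top\mathbf x$. Its mean is $\mathbf w^\top\mathbf x$ for all $\mathbf w,\mathbf x$ exactly when $\mathbb E[\mathbf g\mathbf g^\top]=\mathbf I_d$.

(ii) First let the $Y_j$ be nonnegative with mean one. Take uniform signs $\varepsilon_1,\dots,\varepsilon_k$, independent of each other and of $(Y_1,\dots,Y_k)$. Put $\mathbf G^k_j=\varepsilon_j\sqrt{Y_j}$, and $\mathbf G^i_j=0$ for $i<k$. Each $\mathbf G^k_j$ is symmetric with variance one, so (a), (b) and (3) hold with $\xi_k=1$. At $\mathbf w=\mathbf x=1$, statement (4) reads $\mathbb E[Y_1\cdots Y_k]=1$.

Rescaling gives the claim for all nonnegative integrable variables, since one of mean zero vanishes almost surely. For general $Y_j$, split the real and imaginary parts into positive and negative parts and expand both sides. ∎

### A.3 Proof of Theorem 3.3

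*Proof.* Write $\boldsymbol\Lambda_j=\operatorname{diag}(\lambda_{j1},\dots,\lambda_{jm})$. Then (a) and (b) hold with $v_{ijr}=\lambda_{jr}^2$, so we must solve (5).

(i) Set $b_{0r}=1$. For $i\ge1$, write $a_i$ as a sum of $m$ nonzero numbers:

$$
(b_{i1},\dots,b_{im})=
\begin{cases}
(a_i/m,\dots,a_i/m), & a_i\ne0,\\
(1,\dots,1,\,1-m), & a_i=0.
\end{cases}
$$

Choose $\lambda_{jr}$ with $\lambda_{jr}^2=b_{jr}/b_{j-1,r}$. The product in (5) telescopes to $b_{ir}$, and $\sum_r b_{ir}=a_i$.

(ii) If $\boldsymbol\Lambda_j=\lambda_j\mathbf I_m$, then (5) is equivalent to

$$
m\lambda_1^2=a_1,\qquad a_i\lambda_{i+1}^2=a_{i+1}\quad(1\le i<k).
$$

These equations are solvable over $\mathbb C$ exactly under the stated condition. ∎

## B The Statement as Printed

**Two corrections.** Both agree with the first displayed formula of [1, Appendix A.1].

1. *Position of $|a_i|$.* With $|a_i|^{1/(2i)}$ in the denominator, the scaling is undefined for $a_i=0$. For $a_i\ne0$, formula (2) gives the coefficient $1/a_i$ instead of $a_i$. For example, take $m=d=k=1$, $f(t)=1+2t$ and uniform signs. The printed scaling gives $\mathbf G^1_1=\pm1/\sqrt2$, so the output is always $1+wx/2$.

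2. *The constant term.* The printed degree-zero feature is an empty Hadamard product. It is the all-ones vector and contributes $m$ whatever $f$ is. All other terms vanish at $\mathbf x=\mathbf 0$, so unbiasedness forces this contribution to be $a_0$.

**Two conventions.** Both are used by the proof in [1], and both are necessary.

1. *The pairing is bilinear,* and $\Psi,\Phi$ are the identity on $\mathbb C$. A Hermitian pairing, or a pairing of identical real feature maps, is nonnegative at $\mathbf w=\mathbf x$. It could not be unbiased for $f(t)=-t$.

2. *Dependence between rows is allowed within a matrix,* while the matrices of one degree remain independent. Otherwise, take $m=d=1$ and $f(t)=t^2$, and let $\mathbf G^2_1=\mathbf G^2_2$ be one standard Gaussian variable. The mean is then $3(wx)^2$.

## C Limitations

The proof in Appendix A.1 matches the monomial calculation of [3] and adds only the bookkeeping needed for the full theorem. It introduces no new probabilistic idea. Proposition 3.2 is evidence that this calculation is close to minimal, but it is not a lower bound on the length of a proof. All results here concern the mean. We do not address the concentration theorems of [1], and the scalings in Theorem 3.3 are not chosen to minimize variance.
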